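# A SMALLER EXTRA TERM IN SECOND-ORDER CONDITIONS FOR AN OPTIMAL CONTROL PROBLEM WITH NONREGULAR STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Maruyama's second-order necessary condition for a state-constrained control problem contains Kawasaki's *extra term* $2\int E\,d\Psi$. Under the same hypotheses we replace $E$ by $\theta E$, with an explicit weight $0\le\theta\le1$. The weight differs from 1 only at touch and junction points that satisfy analyticity, nonsingularity and controllability conditions. At touch points it comes from a Chebyshev-type problem and can be a proper fraction, such as $1/5$. The state constraint is not required to have a regular order. For analytic problems with a polyhedral control set and finitely many contact components, under Legendre, normality, controllability and complementarity conditions, the strict form of the new condition is equivalent to quadratic growth.

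## 1. Introduction

The subject of this paper is the problem (OCP) of minimizing

$$J(u)=\int_0^T\Phi(t,x(t),u(t))\,dt \tag{1.1}$$

over absolutely continuous $x:[0,T]\to\mathbb R^n$ and essentially bounded $u:[0,T]\to\mathbb R^r$ such that

$$\dot x=\varphi(t,x,u)\ \text{ a.e.},\qquad x(0)=x^0,\quad x(T)=x^1, \tag{1.2}$$

$$u(t)\in C\ \text{ a.e.}, \tag{1.3}$$

$$S(t,x(t))\le0\ \text{ for all }t\in[0,T]. \tag{1.4}$$

The functions $\Phi,\varphi,S$ are of class $C^2$, $S$ is real valued, and $C$ is closed and convex with nonempty interior. Local minima are understood in the $L^\infty$-norm of the control.

Kawasaki [11], [12] discovered that infinitely many inequality constraints add a term to second-order conditions, and named this the *envelope-like effect*. Maruyama [13, Theorem 4.1] carried the result over to (OCP). If the linearized system is completely controllable at a local minimum, then each bounded critical direction $u_1$ that is radial for (1.3) has a Fritz John multiplier $\lambda$ with

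$$\Omega_\lambda(u_1)+2\int E\,d\Psi\ge0. \tag{1.5}$$

Here $\Omega_\lambda$ is the second derivative of the Lagrange function, $\Psi$ is the measure attached to (1.4), and $E$ is Kawasaki's function, understood to be bounded above. Cominetti [7], Páles and Zeidan [14], [15], Hoehener [10], and Frankowska and Osmolovskii [9] treat more general constraints and take their curvature into account. Like (1.5), their conditions rest on second-order tangent vectors, that is, on parabolic curves. Christof and Wachsmuth [6] close the gap to sufficiency by an abstract curvature functional, which has to be evaluated in each application.

The explicit results closest to ours are the no-gap conditions of Bonnans and Hermant [2], [3]; see also [1]. They assume a *regular order* $q$. This means that the control first appears in the $q$-th time derivative of $S$, and that near the contact set the $u$-gradient of this derivative is nonzero and independent of the gradients of the other active constraints. They also require finitely many junctions, and $d^2S/dt^2<0$ at the touch points that carry mass.

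Regularity fails in simple situations. One is a contact at which the control rests at a vertex of $C$. Another is the unicycle $\dot X_1=U_1\cos X_3$, $\dot X_2=U_1\sin X_3$, $\dot X_3=U_2$ with $S=1-X_1^2-X_2^2$. Here $dS/dt$ depends on the control, but its $u$-gradient vanishes at every interior contact time at which the control is continuous and $U_1\ne0$.

We assume neither a regular order nor $d^2S/dt^2<0$. Section 2 gives a necessary condition along curves that need not be parabolic. Section 3 attaches a local order and a weight $\theta\in[0,1]$ to the *tame* contact points (Definition 3.4), and puts $\theta=1$ elsewhere. In Section 4 we prove (1.5) with $\theta E$ in place of $E$, under Maruyama's hypotheses (Theorem 4.1). We then show that the new term is exact for a class of analytic problems with finitely many contact components (Theorem 4.3). In Example 4.1 the weight is $1/5$, and the new condition rejects an extremal that satisfies (1.5) strictly in every nonzero critical direction.

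## 2. Second-Order Necessary Conditions along Non-Parabolic Curves

We fix a feasible pair $z_0=(x_0,u_0)$ and write $[t]$ for evaluation along it. Let $\mathcal U$ be the set of $u\in L^\infty$ satisfying (1.3), and put

$$a(t)=-S[t]\ge0,\qquad Z=\{t\mid a(t)=0\}.$$

For $w\in L^1$ let $x_w$ solve the linearized system $\dot x=\varphi_x[t]x+\varphi_u[t]w$, $x(0)=0$, and put

$$v_w(t)=-S_x[t]x_w(t),\qquad \ell(w)=\int_0^T(\Phi_x[t]x_w+\Phi_u[t]w)\,dt.$$

Complete controllability means that $w\mapsto x_w(T)$ maps $L^\infty$ onto $\mathbb R^n$.

For small $w\in L^\infty$ let $x$ be the trajectory of $u_0+w$ starting from $x^0$, and define

$$F(w)=\big(J(u_0+w)-J(u_0),\ S(\cdot,x(\cdot)),\ x(T)-x^1\big)\in\mathbb R\times C([0,T])\times\mathbb R^n.$$

We use the following standard consequences of Taylor's formula and Gronwall's lemma. The map $F$ is of class $C^1$ near $0\in L^\infty$, and

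$$F(w)=(0,-a,0)+F'w+\tfrac12F''(w,w)+o(\|w\|_2^2)\quad\text{as }\|w\|_\infty\to0. \tag{2.1}$$

The linear map $F'w=(\ell(w),-v_w,x_w(T))$ is bounded on $L^1$, and the bilinear map $F''$ is bounded on $L^2\times L^2$.

Consider $\lambda=(\lambda_0,\Psi,c)$, where $\lambda_0\ge0$, $\Psi$ is a finite nonnegative Borel measure on $[0,T]$, and $c$ is a row vector. The Hamiltonian and the costate are defined by

$$H=\lambda_0\Phi+p\varphi,\qquad p(t)=c+\int_t^TH_x[t']\,dt'+\int_{(t,T]}S_x[t']\,d\Psi(t').$$

Integration by parts gives

$$\langle\lambda,F'w\rangle=\lambda_0\ell(w)-\int v_w\,d\Psi+c\,x_w(T)=\int_0^TH_u[t]w\,dt, \tag{2.2}$$

$$\langle\lambda,F''(w,w)\rangle=\Omega_\lambda(w):=\int_0^TD^2_{(x,u)}H[t](x_w,w)^2\,dt+\int S_{xx}[t](x_w,x_w)\,d\Psi. \tag{2.3}$$

**DEFINITION 2.1.** A nonzero $\lambda$ is a *multiplier* if $\Psi$ is supported in $Z$ and

$$H_u[t](u-u_0(t))\ge0\quad\text{for all }u\in C,\ \text{a.e. }t. \tag{2.4}$$

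It is *normal* if $\lambda_0=1$. A function $u_1\in L^2$ is a *critical direction* if $\ell(u_1)\le0$, $x_{u_1}(T)=0$, $v_{u_1}\ge0$ on $Z$, and $u_1(t)\in\operatorname{cl}\operatorname{cone}(C-u_0(t))$ a.e. We then write $x_1=x_{u_1}$ and $v=v_{u_1}$.

By (2.2), every multiplier and every critical direction satisfy

$$v=0\ \text{ on }\operatorname{supp}\Psi,\qquad H_u[t]u_1(t)=0\ \text{ a.e.} \tag{2.5}$$

We say that $z_0$ has *growth* $\beta\ge0$ if

$$J(u)\ge J(u_0)+\beta\|u-u_0\|_2^2 \tag{2.6}$$

for all feasible $u$ close to $u_0$ in $L^\infty$. Growth $0$ is local minimality, and growth $\beta>0$ is *quadratic growth*.

The curvature of $C$ enters through functions $u_2\in L^1$ such that

$$\int_0^T\operatorname{dist}(u_0+su_1+s^2u_2,C)\,dt=o(s^2)\quad\text{as }s\downarrow0. \tag{2.7}$$

For the radial directions $u_1\in\operatorname{cone}(\mathcal U-u_0)$ of [13], this holds with $u_2=0$.

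**DEFINITION 2.2.** A function $y\in L^2$ is *free* if $u_0\pm y/g\in C$ a.e. for some scalar $g\in L^2$ with $g\ge1$. It is *neutral* if moreover $\ell(y)=0$ and $x_y(T)=0$. An *adjustment* is a family $y_s$, $s\ge0$, of linear combinations of finitely many fixed neutral functions, with coefficients continuous in $s$.

The free functions form a linear space. For every multiplier they satisfy $H_u[t]y(t)=0$ a.e.

**THEOREM 2.1.** *Suppose that $z_0$ has growth $\beta\ge0$ and that the linearized system is completely controllable. Let $u_1$ be critical, let $u_2$ satisfy (2.7), and let $y_s$ be an adjustment. Let $e:[0,T]\to[-\infty,+\infty)$ be upper semicontinuous, equal to $-\infty$ off $Z$, and such that*

$$\limsup_{s\downarrow0,\ t'\to t}\ -\frac{(a+sv+sv_{y_s})(t')}{s^2}\le e(t)\quad\text{for all }t. \tag{2.8}$$

*Then, with $\hat u=u_1+y_0$, some multiplier satisfies*

$$\Omega_\lambda(\hat u)+2\int_0^TH_u[t]u_2\,dt+2\int e\,d\Psi\ge2\beta\lambda_0\|\hat u\|_2^2. \tag{2.9}$$

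**PROOF.** We first construct $w_s\in\mathcal U-u_0$ such that

$$\|w_s\|_\infty\to0,\qquad \|w_s-s(u_1+y_s)-s^2u_2\|_1=o(s^2),\qquad w_s/s\to\hat u\ \text{ in }L^2. \tag{2.10}$$

Take $g\in L^2$ with $g\ge1+|u_1|+|u_2|^{1/2}+|y_s|$ and $u_0\pm y_s/g\in C$ for $0\le s\le1$. The set $\{sg>\varepsilon\}$ has measure at most $(s/\varepsilon)^2\int_{\{sg>\varepsilon\}}g^2\,dt$. Hence we can let $\varepsilon_s\to0$ so slowly that the complement of $D_s=\{sg\le\varepsilon_s\}$ has measure $o(s^2)$.

Let $\Pi$ be the projection onto $C$ and $s'=s/(1-\varepsilon_s)$. Put $w_s=0$ off $D_s$ and

$$w_s=(1-\varepsilon_s)\big\{\Pi(u_0+s'u_1+s'^2u_2)-u_0\big\}+sy_s\quad\text{on }D_s.$$

On $D_s$ we have $u_0+sy_s/\varepsilon_s\in C$, so $u_0+w_s\in\mathcal U$ by convexity. Also $\|w_s\|_\infty=O(\varepsilon_s)$. The $L^1$ estimate in (2.10) follows from (2.7) on $D_s$. Off $D_s$ it follows from the Schwarz inequality and the integrability of $u_2$.

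On $D_s$ the function $w_s-s(u_1+y_s)$ is $O(\varepsilon_s)$ in $L^\infty$ and $O(s^2)$ in $L^1$, hence $o(s)$ in $L^2$. Off $D_s$ it is bounded by $sg$, so it is again $o(s)$ in $L^2$. This proves (2.10).

The rest is a separation argument in the manner of Dubovitskii and Milyutin [8]. Put

$$q=F'u_2+\tfrac12F''(\hat u,\hat u)-(\beta\|\hat u\|_2^2,0,0),\qquad W=\{\vartheta(\tilde u-u_0)\mid\vartheta>0,\ \tilde u\in\operatorname{int}\mathcal U\},$$

$$\mathcal D=\{F'w+q+(\rho,f,0)\mid w\in W,\ \rho>0,\ f\in C([0,T]),\ f>e\}.$$

The set $\mathcal D$ is nonempty and convex. It is open by controllability.

Suppose that $0\in\mathcal D$, say $F'w+q=(-\rho,-f,0)$ with $w=\vartheta(\tilde u-u_0)$. For $\tilde w_s=(1-\vartheta s^2)w_s+s^2w$, relations (2.1) and (2.10) give

$$F(\tilde w_s)-(\beta\|\tilde w_s\|_2^2,0,0)=\big(s\ell(u_1)-s^2\rho,\ -(a+sv+sv_{y_s})-s^2f,\ 0\big)+o(s^2).$$

By (2.8) and the compactness of $[0,T]$, the first two components are at most $-\rho's^2$ for some $\rho'>0$ and all small $s$. By controllability and the implicit function theorem, a correction of $L^\infty$-norm $o(s^2)$ makes the third component zero. The first two components remain negative. The corrected control remains in $\mathcal U$, because the correction can be absorbed in the term $\vartheta s^2\tilde u$. This contradicts (2.6).

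Hence some $\lambda\ne0$ is nonnegative on $\mathcal D$, and necessarily $\lambda_0\ge0$ and $\Psi\ge0$. Since $W$ is a cone, $\langle\lambda,F'w\rangle\ge0$ on $\operatorname{cl}W\supset\mathcal U-u_0$, which yields (2.4). Now let $w\to0$ and $\rho\to0$, and let $f$ decrease to $e$ along a sequence. We obtain $\langle\lambda,q\rangle+\int e\,d\Psi\ge0$. This is (2.9), and it forces $\Psi$ to vanish off $Z$. $\square$

## 3. Characterization of the Envelope-Like Effect at a Contact Point

Throughout this section $u_1$ is a critical direction. We find how far an adjustment can lower the left side of (2.8) at one point (Lemma 3.3), and we prove a matching lower bound (Lemma 3.4).

**DEFINITION 3.1** ([12]). Kawasaki's function is

$$E(t)=\limsup_{s\downarrow0,\ t'\to t}\ -\frac{a(t')+sv(t')}{s^2}. \tag{3.1}$$

For $a>0>v$, the quotient has the maximum $v^2/4a$ at $s=-2a/v$. Thus (3.1) agrees with the sequential definition in [13, Definition 3.2]. The function $E$ is upper semicontinuous. It is nonnegative on $\{a=v=0\}$, equals $-\infty$ elsewhere, and is nonpositive in the interior of $Z$.

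**DEFINITION 3.2.** For an integer $j\ge1$ and a set $M\subset\{1,\dots,j-1\}$, put

$$\Theta(j,M)=4\inf_{d\in\mathbb R^M}\ \max_{\zeta\in\mathbb R}\Big(\zeta^j-\zeta^{2j}-\sum_{i\in M}d_i\zeta^i\Big). \tag{3.2}$$

**LEMMA 3.1.** *The infimum is attained, and $0\le\Theta\le1$. If $M$ contains an even number, then $\Theta=0$. If $M$ contains no even number, then:*

*(i) $\Theta>0$, and $\Theta=1$ exactly when $M$ is empty or $j$ is even;*

*(ii) some finitely supported probability measure $\nu$ satisfies $\int\zeta^i\,d\nu=0$ for $i\in M$ and $4\int(\zeta^j-\zeta^{2j})\,d\nu=\Theta$.*

*Moreover, $\Theta(3,\{1\})=1/5$.*

**PROOF.** The choices $\zeta=0$ and $d=0$ give the two bounds. If $i\in M$ is even, then $\zeta^j-\zeta^{2j}\le\zeta^i$ on $\mathbb R$, so the value $0$ is attained.

Let all elements of $M$ be odd. The maximum in (3.2) is a convex function of $d$, bounded below by $\max_{|\zeta|\le1}|\sum d_i\zeta^i|-2$. It therefore has a minimizer. The lowest term of the polynomial in (3.2) is either of odd degree or equal to $\zeta^j$. So the polynomial takes positive values, and $\Theta>0$.

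By the formula for the subdifferential of a maximum, $d$ is a minimizer if and only if the origin lies in the convex hull of the vectors $(\zeta^i)_{i\in M}$, where $\zeta$ runs over the finitely many maximum points. This is the classical criterion of Chebyshev approximation [5], and it gives (ii). For $d=0$ the maximum points solve $\zeta^j=1/2$. They form a symmetric pair if $j$ is even and a single nonzero point if $j$ is odd. This completes (i).

Finally, substitute $\omega=10^{1/3}\zeta$ in

$$\omega^6-10\omega^3+12\omega+5=(\omega^2-\omega-1)^2(\omega^2+2\omega+5).$$

For a suitable $d$ this gives $\zeta^3-\zeta^6-d\zeta\le1/20$, with equality at two points of opposite sign. By the criterion, $\Theta(3,\{1\})=1/5$. $\square$

**DEFINITION 3.3.** The control $u_0$ is *nonsingular* at $\tau\in Z\cap(0,T)$ if it is continuous near $\tau$ and there are a normal multiplier, a subspace $L\subset\mathbb R^r$ and $\delta>0$ such that, for a.e. $t$ near $\tau$,

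$$u_0(t)-u_0(\tau)\in L,\qquad u_0(t)+w\in C\quad(w\in L,\ |w|\le\delta), \tag{3.3}$$

$$H_u[t](u-u_0(t))\ge\delta\operatorname{dist}(u-u_0(t),L)\quad(u\in C), \tag{3.4}$$

$$H_{uu}[t](w,w)\ge\delta|w|^2\quad(w\in L). \tag{3.5}$$

In words, the control stays on one face of $C$ with strict complementarity, and the strengthened Legendre condition holds along the direction space $L$ of that face. If $u_0(\tau)\in\operatorname{int}C$, then $L=\mathbb R^r$ and (3.3), (3.4) are automatic. In all cases $H_u[t]$ vanishes on $L$ near $\tau$. By (2.5) and (3.4), $u_1(t)\in L$ for a.e. $t$ near $\tau$.

**DEFINITION 3.4.** A *gap* is a component of $[0,T]\setminus Z$. It is *controllable* if it contains a compact *steering interval* on which free controls transfer the linearized system from any state to any other.

A *touch point* is a common endpoint of two gaps. A *junction point* is a common endpoint of a gap and of a nondegenerate interval contained in $Z$. A touch or junction point $\tau$ is *tame* if:

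- the data are analytic near $(\tau,x_0(\tau),u_0(\tau))$, and $S_x[\tau]\ne0$;
- $u_0$ is nonsingular at $\tau$;
- each gap adjacent to $\tau$ is controllable.

All normal multipliers have the same costate on a controllable gap. Indeed, the difference of two costates has a constant product with every linearized trajectory driven by a free control, and so it is zero. Since $p(\tau-)-p(\tau+)=\Psi(\{\tau\})S_x[\tau]$, the mass $m_\tau=\Psi(\{\tau\})$ of a tame touch point does not depend on the normal multiplier. For the same reason (3.4) holds at such a point for every normal multiplier.

Let $\tau$ be tame, and let $Y$ be the fundamental matrix of $\dot x=\varphi_x[t]x$ with $Y(\tau)=I$. Put

$$\gamma(t)=-S_x[t]Y(t),\qquad G(t,t')=\gamma(t)Y(t')^{-1}\varphi_u[t'].$$

Then

$$v_w(t)=\gamma(t)x_w(\tau)+\int_\tau^tG(t,t')w(t')\,dt'. \tag{3.6}$$

In general $u_0$ is not smooth across $\tau$. The next lemma shows that the weaker the influence of the control on the constraint, the smoother $\gamma$ and $a$ are. We write $h=t-\tau$ and agree that $|h|^\infty=0$.

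**LEMMA 3.2.** *For a tame point $\tau$ there are $\kappa\in\{1,2,\dots,\infty\}$ and functions $\bar\gamma,\bar a$, analytic near $\tau$, such that on both sides of $\tau$*

$$\gamma=\bar\gamma+O(|h|^\kappa),\qquad a=\bar a+O(|h|^{2\kappa-1}),\qquad G(t,t')|_L=O(|h|^{\kappa-1}) \tag{3.7}$$

*for $t'$ between $\tau$ and $t$. On each side occupied by a gap, $G|_L$ coincides with an analytic function that vanishes at $(\tau,\tau)$ to order exactly $\kappa-1$ (identically, if $\kappa=\infty$).*

**PROOF.** Suppose that a gap lies to the left of $\tau$; the other case is symmetric. Use the multiplier of Definition 3.3. By (3.5), the equation $H_u|_L=0$ determines $u\in u_0(\tau)+L$ as an analytic function of $(t,x,p)$ near $(\tau,x_0(\tau),p(\tau-))$.

To the left of $\tau$, the pair $(x_0,p)$ therefore solves an analytic differential equation. Continue this solution across $\tau$. We obtain an analytic triple $(\bar x,\bar u,\bar p)$ that satisfies the state equation, the adjoint equation without measure, and $H_u|_L=0$. Bars will denote quantities formed along it. Let $\kappa-1$ be the order of vanishing of $\bar G|_L$ at $(\tau,\tau)$.

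For $t>\tau$ put $\Delta x=x_0-\bar x$, $\Delta u=u_0-\bar u\in L$, $\Delta p=p-\bar p$, and $R(t)=\int_\tau^t|\Delta u|\,dt'$. Gronwall's lemma gives $\Delta x=O(R)$. The two stationarity conditions imply

$$\{H_u(t,x_0,u_0,p)-H_u(t,\bar x,\bar u,p)\}\Delta u=-\Delta p\,\bar\varphi_u\Delta u.$$

By (3.5) and the continuity of $u_0$, there is a constant $K$ such that

$$|\Delta u|\le K\big(R+\big|\Delta p\,\bar\varphi_u|_L\big|\big)\quad\text{a.e. near }\tau. \tag{3.8}$$

Subtracting the adjoint equations, we find

$$d(\Delta p\,\bar Y)=O(|\Delta x|+|\Delta u|)\,dt+(\bar\gamma+O(|\Delta x|))\,d\Psi,\qquad\Delta p(\tau-)=0.$$

Consequently

$$\Delta p(t)\bar\varphi_u(t)|_L=\int_{[\tau,t]}\bar G(t',t)|_L\,d\Psi(t')+O(R(t))=O(h^{\kappa-1}+R(t)).$$

Together with (3.8) and Gronwall's lemma, this yields $\Delta u=O(h^{\kappa-1})$ and $\Delta x=O(h^\kappa)$. It follows that $Y-\bar Y$ and $\gamma-\bar\gamma$ are $O(h^\kappa)$, and that $G-\bar G=O(h^{\kappa-1})$. Expanding the state equation about $(\bar x,\bar u)$ gives

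$$a(t)-\bar a(t)=\int_\tau^t\bar G(t,t')\Delta u(t')\,dt'+O(h^{2\kappa-1})=O(h^{2\kappa-1}).$$

This proves (3.7).

If a gap also lies to the right, it defines a number $\kappa'$ in the same way. The last estimate in (3.7), on the sector $\tau\le t'\le t$, gives $\kappa'\ge\kappa$. By symmetry $\kappa'=\kappa$. $\square$

We call $\kappa$ the *local order* at $\tau$. For $\xi\in\mathbb R^n$, let $P_\xi(h)$ be the Taylor series of $\bar\gamma(\tau+h)\xi$ with the terms of degree at least $\kappa$ deleted. Let $w^\perp$ denote the component of $w$ orthogonal to $L$. By (3.6) and (3.7),

$$v_w(\tau+h)=P_{x_w(\tau)}(h)+\int_\tau^{\tau+h}G(\tau+h,t')w^\perp(t')\,dt'+O(|h|^{\kappa-1/2}\|w\|_2). \tag{3.9}$$

For $w=u_1$ the integral vanishes.

Let $N$ be the set of orders of vanishing at $h=0$ of the nonzero functions $P_\xi$. It contains $0$ and has at most $n$ elements. For $i\in N$ choose $\xi^i$ with

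$$P^i:=P_{\xi^i}=h^i+O(h^{i+1}).$$

These functions form a basis of $\{P_\xi\mid\xi\in\mathbb R^n\}$.

**DEFINITION 3.5.** Let $\tau$ be tame with $v(\tau)=0$, and let $P=P_{x_1(\tau)}$.

(a) If $P=0$, put $\theta(\tau)=0$.

(b) If $\tau$ is a touch point and $P=bh^j+O(h^{j+1})$ with $b\ne0$, put $\theta(\tau)=\Theta(j,M)$, where $M=N\cap\{1,\dots,j-1\}$.

At all other points of $[0,T]$ put $\theta=1$. In the product $\theta E$ we agree that $0\cdot\infty=0$.

In case (b) we have $j<\kappa$, so $v(\tau+h)=(b+o(1))h^j$. By (3.7) and $a\ge0$, the limit $\alpha=\lim_{h\to0}a(\tau+h)/h^{2j}$ exists in $[0,+\infty]$. Hence

$$E(\tau)=\begin{cases}0&\text{if $j$ is even and }b>0,\\ b^2/4\alpha\in[0,+\infty]&\text{otherwise.}\end{cases} \tag{3.10}$$

**REMARK 3.1.** For a regular order $q$ and an interior control, $\kappa=q$ and $N=\{0,\dots,q-1\}$. Then $\theta$ takes only the values $0$ and $1$. If $j=1$ and $\ddot a(\tau)>0$, then $2m_\tau\theta(\tau)E(\tau)=m_\tau\dot v(\tau)^2/\ddot a(\tau)$, which is the term found in [2]. Proper fractions can occur only when $N$ skips an integer.

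**LEMMA 3.3.** *Let $\tau$ be tame, with $v(\tau)=0$ and $\theta(\tau)E(\tau)<+\infty$, and let $\varepsilon>0$. There is an adjustment $y_s$ with $\|y_0\|_2\le\varepsilon$ for which the left side of (2.8) at $\tau$ is at most $\theta(\tau)E(\tau)$. Moreover, every point of $Z\setminus\{\tau\}$ has a neighbourhood on which all $v_{y_s}$ vanish.*

**PROOF.** We use the following construction. Prescribe a state $\xi$ at time $\tau$, with $\xi=0$ if $\tau$ is a junction point. On each side occupied by a gap, prescribe an $L$-valued $L^2$ control on a short interval next to $\tau$. Continue it by zero up to the steering interval of that gap, and there connect the state to zero by a free control. Put $y=0$ everywhere else.

The resulting $y$ is free, and its norm is bounded by a constant times the norm of the prescribed data. We have $x_y(\tau)=\xi$, and $x_y$ vanishes at $T$ and near each point of $Z\setminus\{\tau\}$. Applying (2.2) to a normal multiplier, we get

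$$\ell(y)=\Psi(\{\tau\})\,\gamma(\tau)\xi. \tag{3.11}$$

So $y$ is neutral whenever $\gamma(\tau)\xi=0$.

If $E(\tau)=0$ or $\theta(\tau)=1$, take $y_s=0$. Three cases remain.

*Case 1: $P=0$.* Here $\kappa<\infty$, since otherwise $v$ would vanish near $\tau$ and $E(\tau)$ would be zero. On a side occupied by a gap, let $\sum_{i=0}^{\kappa-1}G_i\,h^{\kappa-1-i}(t'-\tau)^i$ be the leading part of $G|_L$. For $w\in L$ and $0<\sigma<1/2$,

$$\int_\tau^{\tau+h}G(\tau+h,t')\,|t'-\tau|^{-\sigma}w\,dt'=\pm|h|^{\kappa-\sigma}\Big(\sum_{i=0}^{\kappa-1}\frac{G_iw}{i+1-\sigma}+O(h)\Big),$$

with a fixed sign on that side. For a suitable $w$ the sum is a nonzero rational function of $\sigma$. We can thus choose $\sigma$ and $w$ so that the integral is $(1+o(1))|h|^{\kappa-\sigma}$.

Prescribe $\xi=0$ and, on each such side, the control $-u_1(t)+|t-\tau|^{-\sigma}w$ for $|t-\tau|<\eta$. Then $\|y\|_2\to0$ as $\eta\to0$. Since $\gamma(t)x_1(\tau)=O(|h|^\kappa)$, we have $v+v_y=(1+o(1))|h|^{\kappa-\sigma}$ on these sides. On a side contained in $Z$ we have $v+v_y=v\ge0$. Hence $v+v_y\ge0$ near $\tau$, and $y_s=y$ has the required properties.

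*Case 2: (b) holds and $M$ contains an even number $i$.* Prescribe $\xi=\eta\xi^i$ with small $\eta>0$, and the zero control near $\tau$. Then $v+v_y=(\eta+o(1))h^i\ge0$ near $\tau$. Again take $y_s=y$.

*Case 3: (b) holds and $M$ contains no even number.* Now $\theta(\tau)>0$ and $0<E(\tau)<\infty$. By (3.10), $0<\alpha<\infty$ and there is a real $l$ with $l^j=-b/\alpha$. Take an optimal polynomial in (3.2), replace $\zeta$ by $\zeta/l$, and multiply by $b^2/\alpha$. This gives numbers $d_i'$ such that

$$-\alpha\zeta^{2j}-b\zeta^j-\sum_{i\in M}d_i'\zeta^i\le\theta(\tau)E(\tau)\quad\text{for all }\zeta\in\mathbb R.$$

Define $y_s$ by prescribing $\xi=\sum_{i\in M}d_i's^{1-i/j}\xi^i$ and the zero control near $\tau$, the construction being carried out linearly in $\xi$. This is an adjustment with $y_0=0$. For $h=s^{1/j}\zeta$,

$$\frac{(a+sv+sv_{y_s})(\tau+h)}{s^2}=(\alpha+o(1))\zeta^{2j}+(b+o(1))\zeta^j+\sum_{i\in M}(d_i'+o(1))\zeta^i,$$

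where each $o(1)$ depends only on $h$ and tends to zero with $h$. Since $\alpha>0$, the minimum of this polynomial over $\mathbb R$ is continuous in its coefficients. The assertion follows. $\square$

For the lower bound we split the atom of $\Psi$ at $\tau$ among several nearby times.

**LEMMA 3.4.** *Fix a normal multiplier and a tame touch point $\tau$ with $m_\tau>0$, and let $0<e<\theta(\tau)E(\tau)$. Suppose that $s_k>0$, $s_k\to0$, $u_0+s_kw_k\in\mathcal U$, and $w_k\rightharpoonup u_1$ weakly in $L^2$. Then there are intervals $I_k\ni\tau$ shrinking to $\tau$ and nonnegative measures $\nu_k$ on $I_k$, with $\nu_k(I_k)\to1$, such that for large $k$*

$$s_k\int_{I_k}H_u[t]w_k\,dt+m_\tau\Big\{s_kv_{w_k}(\tau)-\int(a+s_kv_{w_k})\,d\nu_k\Big\}\ge m_\tau e\,s_k^2. \tag{3.12}$$

**PROOF.** Since $\theta(\tau)E(\tau)>0$, case (b) holds, $M$ contains no even number, $\alpha<\infty$, and $j$ is odd or $b<0$. Choose $\alpha'>\alpha$ with $\theta(\tau)b^2/4\alpha'>e$, and a real $l$ with $l^j=-b/\alpha'$. Let $\nu$ be the image under $\zeta\mapsto l\zeta$ of the measure in Lemma 3.1 (ii). Then

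$$\int\zeta^i\,d\nu=0\quad(i\in M),\qquad\int(-b\zeta^j-\alpha\zeta^{2j})\,d\nu>e. \tag{3.13}$$

Mixing $\nu$ with a small multiple of a finitely supported symmetric measure preserves (3.13). So we may assume that $\nu$ has at least $j$ atoms.

Put $\rho_k=s_k^{1/j}$. Place the atoms of $\nu_k$ at the points $\tau+\rho_k\zeta$, $\zeta\in\operatorname{supp}\nu$, and let $I_k$ be the smallest interval containing them and $\tau$. We choose the weights so that

$$\int P^i(t-\tau)\,d\nu_k(t)=P^i(0)\quad\text{for }i\in M\cup\{0\}. \tag{3.14}$$

To see that this is possible, divide the $i$-th equation by $\rho_k^i$. The matrix of the system then converges to $(\zeta^i)$, $\zeta\in\operatorname{supp}\nu$, which has full row rank. The weights of $\nu$ solve the limit system. Hence (3.14) has solutions converging to these weights, and they are positive for large $k$.

Now insert (3.9) in (3.12). Write $P_{x_{w_k}(\tau)}=\sum_{i\in N}b_{ik}P^i$. The coefficients converge, and $b_{jk}\to b$. The terms with $i<j$ cancel exactly by (3.14). The terms with $i>j$ and the remainder in (3.9) are $o(s_k)$ on $I_k$. By Fubini's theorem, the left side of (3.12) equals

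$$m_\tau s_k^2\Big\{\int(-b\zeta^j-\alpha\zeta^{2j})\,d\nu+o(1)\Big\}+s_k\int_{I_k}\chi_k(t')w_k^\perp(t')\,dt',$$

where

$$\chi_k(t')=\begin{cases}H_u[t']-m_\tau\int_{\{t>t'\}}G(t,t')\,d\nu_k(t)&\text{if }t'>\tau,\\[2pt] H_u[t']+m_\tau\int_{\{t<t'\}}G(t,t')\,d\nu_k(t)&\text{if }t'<\tau.\end{cases}$$

The kernel $G$ is continuous at $(\tau,\tau)$, and $H_u[\tau-]=H_u[\tau+]-m_\tau G(\tau,\tau)$. Therefore the distance from $\chi_k(t')$ to the segment joining $H_u[\tau-]$ and $H_u[\tau+]$ tends to zero uniformly on $I_k$.

Letting $t\to\tau\pm$ in (3.4) and using (3.3), we obtain $H_u[\tau\pm]w_k^\perp\ge\delta|w_k^\perp|$ a.e. on $I_k$. Hence $\chi_kw_k^\perp\ge0$ for large $k$, and (3.13) gives (3.12). $\square$

## 4. Second-Order Conditions for the Optimal Control Problem

The main theorem needs only the standing $C^2$ assumptions and controllability. The contact set is arbitrary.

**THEOREM 4.1.** *Let $z_0$ be a local minimum of (OCP) at which the linearized system is completely controllable. Let $u_1\in L^2$ be a critical direction with $\theta E<+\infty$ on $[0,T]$, and let $u_2\in L^1$ satisfy (2.7). Then there is a multiplier, with $\Psi$ supported in $\{a=v=0\}$, such that*

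$$\Omega_\lambda(u_1)+2\int_0^TH_u[t]u_2\,dt+2\int\theta E\,d\Psi\ge0. \tag{4.1}$$

*If $z_0$ has growth $\beta$, the right side can be replaced by $2\beta\lambda_0\|u_1\|_2^2$.*

**PROOF.** Let $\mathcal T$ be the set of tame points at which $v=0$. It is at most countable, and $E\le0$ in a punctured neighbourhood of each of its points. The set $\{E=+\infty\}$ is compact and, by hypothesis, contained in $\mathcal T$. Hence it is finite.

Choose finite sets $\mathcal T_k$ that contain $\{E=+\infty\}$ and increase to $\mathcal T$. Put $e_k=\theta E$ on $\mathcal T_k$ and $e_k=E$ elsewhere. Since $\theta E\ge0$ on $\mathcal T$, each $e_k$ is upper semicontinuous. Moreover, $e_k<+\infty$ and $e_k\downarrow\theta E$.

Add the adjustments of Lemma 3.3 over $\tau\in\mathcal T_k$. This gives an adjustment that satisfies (2.8) with $e=e_k$, and we can arrange $\|y_0\|_2\le1/k$. Theorem 2.1 provides multipliers $\lambda^k$ and functions $\hat u_k\to u_1$ in $L^2$ such that, for $k\ge k_0$,

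$$\Omega_{\lambda^k}(\hat u_k)+2\langle\lambda^k,F'u_2\rangle+2\int e_{k_0}\,d\Psi^k\ge2\beta\lambda_0^k\|\hat u_k\|_2^2.$$

Normalize the multipliers by $\lambda_0+\Psi([0,T])+|c|=1$. The normalized multipliers form a weak* sequentially compact set, so a subsequence converges to a multiplier $\lambda$. The functional $\Psi\mapsto\int e_{k_0}\,d\Psi$ is weak* upper semicontinuous. By (2.3) we can therefore pass to the limit in $k$. Letting $k_0\to\infty$, we obtain the asserted inequality by monotone convergence. The statement on the support is (2.5). $\square$

**REMARK 4.1.** For radial $u_1$ and $u_2=0$, inequality (4.1) implies (1.5), since $\theta E\le E$. If $E$ takes the value $+\infty$, the variational set used in [13] is empty, and the argument given there yields no inequality. Theorem 4.1 still applies when $\theta$ vanishes at those points.

We turn to the converse. A normal multiplier is a *Legendre multiplier* if $H_{uu}[t]\ge\delta I$ a.e. on $[0,T]$ for some $\delta>0$. For a critical direction put

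$$\mathcal E(u_1)=\sum_\tau m_\tau\,\theta(\tau)E(\tau)\in[0,+\infty], \tag{4.2}$$

where the sum runs over the tame touch points with $m_\tau>0$.

**THEOREM 4.2.** *Suppose that a Legendre multiplier exists, and that for every critical direction $u_1\ne0$ some Legendre multiplier satisfies $\Omega_\lambda(u_1)+2\mathcal E(u_1)>0$. Then $z_0$ has quadratic growth.*

**PROOF.** We follow the usual argument by contradiction (see [4]), but with a Lagrange function that varies along the sequence. If the assertion fails, there are feasible controls $u_0+s_kw_k$ with $s_k>0$ and

$$\|w_k\|_2=1,\qquad s_k\|w_k\|_\infty\to0,\qquad J(u_0+s_kw_k)-J(u_0)\le o(s_k^2).$$

Along a subsequence, $w_k\rightharpoonup u_1$ in $L^2$ and $x_{w_k}\to x_1$ uniformly. The direction $u_1$ is critical, by (2.1) and because closed convex cones are weakly closed.

If $u_1\ne0$, choose a Legendre multiplier $\lambda$, finitely many points $\tau$ from (4.2), and numbers $0<e_\tau<\theta(\tau)E(\tau)$ such that

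$$\Omega_\lambda(u_1)+2\sum m_\tau e_\tau>0. \tag{4.3}$$

If $u_1=0$, choose any Legendre multiplier and no points.

Take $I_k^\tau$ and $\nu_k^\tau$ from Lemma 3.4, and put

$$\Psi^k=\Psi+\sum m_\tau(\nu_k^\tau-\delta_\tau)\ge0,\qquad\lambda^k=(1,\Psi^k,c),$$

where $\delta_\tau$ is the unit mass at $\tau$. Feasibility gives $J(u_0+s_kw_k)-J(u_0)\ge\langle\lambda^k,F(s_kw_k)\rangle$. We expand the right side by (2.1) and (2.2), use (3.12) on the intervals $I_k^\tau$, and use (2.4) outside them. The result is

$$\Omega_{\lambda^k}(w_k)+2\sum m_\tau e_\tau\le o(1). \tag{4.4}$$

Let $p^k$ and $H^k$ be the costate and the Hamiltonian of $\lambda^k$. For a fundamental matrix $Y$,

$$(p^k-p)(t)Y(t)=\int_{(t,T]}S_x[t']Y(t')\,d(\Psi^k-\Psi)(t').$$

Thus $p^k-p\to0$ uniformly outside the intervals $I_k^\tau$. On $I_k^\tau$, the distance from $p^k$ to the segment joining $p(\tau-)$ and $p(\tau+)$ tends to zero uniformly. Since $H_{uu}$ is affine in $p$ and $u_0$ is continuous at $\tau$, we get $H^k_{uu}\ge(\delta/2)I$ a.e. for large $k$.

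Also $p^k\to p$ boundedly and a.e., and $\Psi^k\to\Psi$ weak*. Hence

$$\Omega_{\lambda^k}(w_k)=\Omega_\lambda(u_1)+\int_0^TH^k_{uu}[t](w_k-u_1,w_k-u_1)\,dt+o(1).$$

If $u_1\ne0$, then (4.4) contradicts (4.3). If $u_1=0$, then (4.4) gives $\delta/2\le0$, which is again a contradiction. $\square$

The two theorems meet under the following condition.

**CONDITION 4.1.**

(i) $\Phi,\varphi,S$ are analytic, and $C$ is a polyhedron (possibly $\mathbb R^r$).

(ii) $Z\subset(0,T)$ has finitely many components, every gap is controllable, and $u_0$ is nonsingular at every point of $Z$.

(iii) Multipliers exist, and each is a positive multiple of a Legendre multiplier.

(iv) Every junction point is an accumulation point of $\operatorname{supp}\Psi$ for some multiplier.

Nothing is assumed about how the control acts on $S$ along the boundary arcs, or about the degree of tangency at their ends and at the touch points. Uniqueness of the multiplier is not assumed either. On the other hand, [2] and [3] do not need controllable gaps, so Condition 4.1 does not contain their hypotheses.

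The normalized multipliers form a weak* compact set on which, by (iii), $\lambda_0>0$. So the set $\Lambda$ of normal multipliers is bounded and weak* compact, and we can define

$$Q(u_1)=\max_{\lambda\in\Lambda}\Omega_\lambda(u_1)+2\mathcal E(u_1). \tag{4.5}$$

**THEOREM 4.3.** *Assume Condition 4.1. If $z_0$ has growth $\beta\ge0$, then $Q(u_1)\ge2\beta\|u_1\|_2^2$ for every critical direction. Moreover, $z_0$ has quadratic growth if and only if $Q(u_1)>0$ for every critical direction $u_1\ne0$.*

**PROOF.** By Theorem 4.2 it suffices to prove the first assertion, and we may assume $\mathcal E(u_1)<\infty$.

The linearized system is completely controllable, because there is a controllable gap. We have $S_x[\tau]\ne0$ on $Z$, since otherwise $(0,\delta_\tau,0)$ would be a multiplier. Thus all touch and junction points are tame.

The first term in (4.5) is continuous on $L^2$. We may therefore replace $u_1$ by arbitrarily close critical directions with the same value of $\mathcal E$. We do so twice.

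First let $\tau$ be a touch point with $m_\tau=0$. Apply the construction in the proof of Lemma 3.3 with $\xi=\xi^0$. By (3.11) it gives a neutral $y$ with $v_y(\tau)=1$, whose state vanishes near the rest of $Z$. Adding small positive multiples of these functions, we may assume that $v>0$ at all such points.

Next we arrange (2.7). By nonsingularity and compactness, $Z$ has an open neighbourhood $O$ such that $u_1\mathbf 1_O$ is free. Put

$$D_k=\{t\notin O\mid u_0(t)+u_1(t)/k\notin C\}.$$

Since $C$ is a polyhedron, the cones $\operatorname{cone}(C-u_0(t))$ are closed, so the measure of $D_k$ tends to zero. Choose free controls $y_k\to0$, supported in the steering intervals, such that the state generated by $y_k-u_1\mathbf 1_{D_k}$ vanishes near $Z$ and at $T$. This can be done one gap at a time.

By (2.2) and (2.5), $\ell(y_k-u_1\mathbf 1_{D_k})=0$. The directions $u_1-u_1\mathbf 1_{D_k}+y_k$ are thus critical, converge to $u_1$, and have the same value of $\mathcal E$. Each has the form $w+y$, where $u_0+w/k\in C$ and $u_0\pm y/g\in C$ for some $g\in L^2$. For small $s$, the point $u_0+s(w+y)$ lies in $C$ outside $\{sg>1/2\}$, a set of measure $o(s^2)$. By the Schwarz inequality, (2.7) holds with $u_2=0$. We may therefore assume this of $u_1$ itself.

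At a junction point, (iv) and (2.5) show that zeros of $v$ accumulate. By (3.9) this forces $P=0$, so $\theta=0$. In the interior of $Z$ we have $E\le0$. At touch points $\theta E<+\infty$, by the first modification and because $\mathcal E(u_1)<\infty$.

Hence Theorem 4.1 applies, and its multiplier can be taken normal by (iii). For a normal multiplier $\int\theta E\,d\Psi\le\mathcal E(u_1)$, and the assertion follows. $\square$

The following example has a fractional weight.

**EXAMPLE 4.1.** We use the time interval $[-1,1]$, with $x=(X_1,X_2,X_3)$, $u=(U_1,U_2,U_3)$, $C=\mathbb R^3$ and a real parameter $\mu$. The problem is

$$\text{minimize}\quad\frac12\int_{-1}^1(|u|^2-\mu X_3^2)\,dt$$

subject to

$$\dot X_1=t^3U_1,\qquad\dot X_2=t^2U_2,\qquad\dot X_3=U_3,\qquad x(\pm1)=(-1/7,0,0),$$

$$X_1+tX_2+t^3X_3+t^6\ge0.$$

Consider $u_0=(-|t|^3,0,0)$ and $x_0=(-|t|^7/7,0,0)$. Then $a(t)=t^6-|t|^7/7$ and $Z=\{0\}$. Both gaps are controllable. Up to a positive factor, the only multiplier has

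$$\lambda_0=1,\qquad\Psi=2\delta_0,\qquad p(t)=(\operatorname{sgn}t,0,0).$$

Since $H_{uu}=I$, Condition 4.1 holds.

We have $\gamma(t)=(1,t,t^3)$ and $G(t,t')=(t'^3,\,t\,t'^2,\,t^3)$. Thus $\kappa=4$ and $N=\{0,1,3\}$.

Now let $(X_1,X_2,X_3)$ denote the linearized state of a direction $u_1$. The direction is critical exactly when this state vanishes at $\pm1$ and $X_1(0)=0$. In that case $P=X_2(0)h+X_3(0)h^3$.

If $X_2(0)\ne0$, then $\theta(0)=1$ and $E(0)=+\infty$. If $X_2(0)=0$, then $E(0)=X_3(0)^2/4$, and $\theta(0)E(0)=E(0)/5$ by Lemma 3.1. In the latter case

$$Q(u_1)=\int_{-1}^1(|u_1|^2-\mu X_3^2)\,dt+\frac15X_3(0)^2.$$

The left side of (1.5) is the same expression with $1$ in place of $1/5$.

For $\vartheta\ge0$, consider the form $\int(\dot X^2-\mu X^2)\,dt+\vartheta X(0)^2$ on $H_0^1(-1,1)$. Its first eigenfunction is $\sin\omega(1-|t|)$, where $\omega=\omega_\vartheta\in[\pi/2,\pi)$ solves $-2\omega\cot\omega=\vartheta$. The form is positive definite exactly when $\mu<\omega_\vartheta^2$. Numerically,

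$$\omega_0^2\approx2.47,\qquad\omega_{1/5}^2\approx2.66,\qquad\omega_1^2\approx3.37.$$

By Theorem 4.3, $z_0$ is a strict local minimum for $\mu<\omega_{1/5}^2$ and is not a local minimum for $\mu>\omega_{1/5}^2$. For instance, $\mu=3$, $X_1=X_2=0$ and $X_3=1-t^2$ give

$$Q=\frac83-\frac{16}5+\frac15=-\frac13.$$

Yet (1.5) holds strictly in every nonzero critical direction as long as $\mu<\omega_1^2$. The extra term cannot simply be dropped either, since $\Omega_\lambda$ takes negative values on critical directions as soon as $\mu>\omega_0^2$.

The descent curves of Lemma 3.3 vary $X_3$ by an amount of order $s$ and $X_2$ by an amount of order $s^{5/3}$. They are not parabolic, which is why (1.5) does not detect them.

## 5. Conclusion

Theorem 4.1 lowers the extra term of [13] from $2\int E\,d\Psi$ to $2\int\theta E\,d\Psi$ without additional hypotheses. The gain occurs at the tame points, where the weight is determined by orders of vanishing and by the problem (3.2). No regular order of the state constraint is needed.

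Under Condition 4.1 the resulting condition characterizes quadratic growth, and Example 4.1 shows that the exact weight can lie strictly between $0$ and $1$. At points that are not tame, in particular where infinitely many gaps accumulate, we have kept Kawasaki's value and do not claim that it is exact.
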